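\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage[centertags]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\begin{document}
\title{The Single Source Two Terminal Network with Faulty Links:
Achievability Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends a common message and two private messages to two
terminals over an acyclic network of unit capacity links. When the
links are reliable, three minimum cuts determine the capacity region.
We suppose instead that any $z$ links may be erased, or that any $z$
links may be corrupted by an adversary who knows the messages. For
every fixed $z\ge 1$, with arbitrary block codes allowed, we prove that
no algorithm decides whether a given integer rate triple is achievable
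in a given network. The proof is a polynomial size reduction from index
coding. It follows that, under these faults, multicast is the only
single source demand pattern for which achievability is decidable. We
also find the largest rate region that the three minimum cuts guarantee.
\end{abstract}

\section{Introduction}
When all terminals want the same data, network coding attains the
smallest minimum cut $C$ from the source to a terminal \cite{acly}, and
linear codes suffice \cite{lyc}. This result survives faults. If the
links have unit capacity and any $z$ of them may be faulty, the capacity
is $(C-z)^+$ for erasures \cite{km} and $(C-2z)^+$ for adversarial
errors \cite{yc}. The cut description also extends to multicast from
several sources \cite{dik}.

For reliable links a few other demand patterns have been solved. One is
the single source network with two terminals and arbitrary demands,
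treated by Erez and Feder \cite{ef}, Ngai and Yeung \cite{ny}, and
Ramamoorthy and Wesel \cite{rw}. There the cut bounds are tight and the
private messages can be routed. Random noise on a link does not affect
this result, since a channel code removes it. A link that fails for a
whole block, or is controlled by an adversary, cannot be repaired in
that way. Two terminals are therefore the first case of network error
correction beyond multicast. Vyetrenko, Ho and Dikaliotis \cite{vhd}
gave outer bounds for non-multicast networks and showed that they are
tight on a family of three-layer networks with two terminals. To our
knowledge the problem for general graphs has remained open.

We show that it has no algorithmic solution, even for a single faulty
link. The same holds for every single source demand pattern other than
multicast. This includes two private messages with no common message,
which on reliable links is just a flow problem. On the positive side, we
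use the decomposition in \cite{rw} to determine exactly what can be
promised from the three minimum cuts alone.

Earlier difficulties in network error correction came from links that
are not all alike. With unequal capacities, linear codes can be
insufficient \cite{kim}. If some links are immune to the adversary, one
terminal is already as hard as multiple unicast \cite{huang}. In our
networks all links have the same capacity and all are exposed. For
reliable networks with many terminals, Chan and Grant \cite{cg} tied
single source capacity to the entropy region, and Li \cite{li} proved
that exact solvability of general networks is undecidable. We are
concerned with capacity, which is a limit, and our source of
undecidability is Yashfe's theorem on almost entropic matroids
\cite{yashfe}.

Several ingredients are borrowed. The device of testing whether a node
knows one message by masking another with it appears in
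\cite{dz,katw,fc}. Error detection at an internal node is used in
\cite{kim}. The passage from matroids to index coding follows
\cite{esg,bkl}, and the covering argument in Lemma \ref{lem:cover} is of
the kind used in \cite{alon}. The obstacle in our setting is that one
faulty link imposes only one link's worth of constraints, and a whole
coding problem has to fit into it. We overcome this with a subnetwork,
called a throttle, in which the demand of the second terminal forces unit
capacity links to behave like a link of fractional capacity.

\section{Problem Formulation}
A network is a directed acyclic graph $G$, with parallel edges allowed,
that has a source $S$ and terminals $T_1,T_2$. The source holds
independent uniform binary strings $X_0,X_1,X_2$, and $T_i$ wants
$(X_0,X_i)$. We write $C_1$, $C_2$ and $C_{12}$ for the minimum cuts
from $S$ to $T_1$, to $T_2$ and to $\{T_1,T_2\}$.

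In a code of length $n$ every edge carries a packet of $n$ bits. The
packets leaving $S$ are functions of the messages. Those leaving any
other node are arbitrary deterministic functions of what that node
receives. Any set of at most $z$ edges may be faulty, and no node is
told this set in advance. We consider two models.
\begin{itemize}
\item \emph{Erasures.} The head of a faulty edge receives a special
symbol $\bot$. In this model put $d=z$.
\item \emph{Errors.} The head of a faulty edge receives an arbitrary
packet. In this model put $d=2z$.
\end{itemize}
A message triple is \emph{good} if both terminals decode correctly for
every choice of faults. A rate triple $(R_0,R_1,R_2)$ is
\emph{achievable} if there are codes with $n\to\infty$ in which $X_i$
has $nR_i+o(n)$ bits and the fraction of good triples tends to one. It
is achievable \emph{with zero error} if all triples can be made good.

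For $z=0$ the capacity region is given by
\begin{equation}\label{eq:cuts}
\begin{gathered}
R_0+R_1\le C_1-d,\qquad R_0+R_2\le C_2-d,\\
R_0+R_1+R_2\le C_{12}-d
\end{gathered}
\end{equation}
with $d=0$ \cite{ef,ny,rw}.

A function on the subsets of a finite set $E$ is \emph{almost entropic}
if it is a pointwise limit of functions $D\mapsto H(\xi_e:e\in D)$,
where the $\xi_e$ are finitely valued random variables. These functions
are monotone and submodular, and they form a closed convex cone
\cite{yeung}. Logarithms are to base two, $x^+=\max(x,0)$, and
$a\lesssim b$ means $a\le b+o(n)$.

\section{Results}
Our main result is the following.

\begin{theorem}\label{thm:main}
{\it Fix $z\ge1$ and either fault model. No algorithm takes a network
$G$ and a positive integer $R$ and decides whether $(1,0,R)$ is
achievable in $G$. The same is true of $(0,1,R)$. Both statements remain
true if zero error is required, and if the input is promised to satisfy
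(\ref{eq:cuts}).}
\end{theorem}
\medskip

We shall deduce it from a reduction. An \emph{index coding instance}
consists of a nonempty finite set $E$, an integer $1\le\ell\le|E|$, and
receivers $j=1,\dots,K$. Receiver $j$ wants $e_j\in E$ and knows
$D_j\subseteq E\setminus\{e_j\}$. We assume that every element is wanted
by some receiver, so $|E|\le K$. The instance is \emph{feasible} if, for
every $\epsilon>0$ and for arbitrarily large $m$, there is a map
$\varphi$ from $\mathbb F_{2^m}^E$ to binary strings of length
$\lfloor(\ell+\epsilon)m\rfloor$ such that $\varphi(x)$ and $x_{D_j}$
determine $x_{e_j}$ for every $j$.

\begin{theorem}\label{thm:red}
{\it Fix $z\ge1$ and either fault model. From an index coding instance
one can construct in polynomial time a network $G$ and an integer $R$
such that, whenever $R_0,R_1\ge0$ and $R_0+R_1=1$, the triple
$(R_0,R_1,R)$ satisfies (\ref{eq:cuts}) and the following are
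equivalent.
\begin{itemize}
\item[a)] The instance is feasible.
\item[b)] $(R_0,R_1,R)$ is achievable in $G$ with zero error.
\item[c)] $(R_0,R_1,R)$ is achievable in $G$.
\item[d)] Some almost entropic function $f$ on $E$ satisfies
\begin{equation}\label{eq:f}
\begin{gathered}
f(\{e\})\le 1\ \ (e\in E),\qquad f(E)\ge|E|-\ell,\\
f(D_j\cup\{e_j\})=f(D_j)\ \ (1\le j\le K).
\end{gathered}
\end{equation}
\end{itemize}}
\end{theorem}
\medskip

The proofs of both theorems come after four lemmas. We first describe
$G$. A \emph{throttle of width $s$}, where $1\le s\le K$, consists of a
path
\[
g_1\to g_1'\to g_2\to g_2'\to\dots\to g_K\to g_K'
\]
and two further nodes $c,c'$. For each $i$ it has edges $S\to g_i$,
$g_i\to c$ and $g_i'\to c'$. It also has $s$ parallel edges $c\to c'$
and $K$ parallel edges $c'\to T_2$. A throttle is \emph{fed} through
edges that enter $g_1$, and it \emph{feeds} other parts of the network
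through edges that leave $g_K'$. The network is assembled as follows.
\begin{enumerate}
\item The \emph{frame} has nodes $S,u,w,v,T_1,T_2$. It contains the path
$S\to u\to w\to v$, an edge from each of $u,v$ to each terminal, and
$2(d+1)$ parallel edges $S\to w$. It also has $d-1$ \emph{direct} edges
$S\to T_1$ and $d$ direct edges $S\to T_2$.
\item For each $e\in E$ there is a node $a_e$, an edge $S\to a_e$, and a
throttle $\Theta_e$ of width 1 fed by $a_e$. All the $\Theta_e$ feed one
throttle $\Theta^*$ of width $\ell$.
\item For each receiver $j$ there is a path $r_j\to r_j'\to r_j''$, with
edges $u\to r_j$ and $u\to r_j''$. For each $e$, the paths with $e_j=e$
are joined end to end by new edges to form one path from $a_e$ to $T_2$.
\item For each $j$ there is a throttle $\Theta_j'$ of width 1. It is fed
by $r_j'$, by $\Theta^*$ and by the $\Theta_e$ with $e\in D_j$. It feeds
$v$.
\end{enumerate}
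The \emph{key edges} are $S\to u$, $w\to v$, the edges $S\to a_e$, and
the edges $S\to g_i$ of all the throttles. Let $R+1$ be their number, so
\[
R=1+|E|+K(|E|+K+1).
\]
The graph is acyclic and has $O(K^2+z)$ edges. It has $d+1$
edge-disjoint paths from $S$ to $T_1$. It has $R+1+d$ such paths to
$T_2$, one for each key edge and each direct edge to $T_2$. Hence
(\ref{eq:cuts}) holds.

The idea is as follows. The direct edges to $T_2$ may be faulty, so the
key edges must be filled with independent data. Delivering these data to
$T_2$ leaves only a fraction $s/K$ of a link for passing information
through a throttle. Meanwhile $T_1$ needs its messages to be known at
both $u$ and $v$. They can travel from $u$ to $v$ only in masked form,
and removing the masks amounts to solving the index coding instance. The
node $w$ provides a detour when $S\to u$ is faulty.

In statements about entropy, the packet on an edge always means the
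packet sent when there are no faults.

\begin{lemma}\label{lem:drop}
Suppose that $T_i$ has no outgoing edges, and let $F$ be a set of at
most $d$ edges into $T_i$. Along any sequence of codes achieving a rate
triple, the conditional entropy of $(X_0,X_i)$ given the packets on the
other edges into $T_i$ is $o(n)$.
\end{lemma}
\pf Take two good triples that produce the same packets on the other
edges. Under erasures, erase $F$ in both executions. Under errors, split
$F$ into sets $F',F''$ of size at most $z$. Overwrite $F'$ in the first
execution with the packets of the second, and $F''$ in the second with
the packets of the first. In either model $T_i$ sees the same input
twice, so the triples agree in $(X_0,X_i)$. Fano's inequality finishes
the proof. \done

\begin{lemma}\label{lem:cover}
Statement d) implies statement a).
\end{lemma}
\pf Fix $\delta>0$. Choose variables $\xi_e$ with rational probabilities
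such that $|H(\xi_D)-f(D)|\le\delta$ for all $D$. Let $t$ be a large
multiple of the common denominator, and let $\mathcal T$ be the set of
sequences of length $t$ whose joint type is the law of $\xi$. Its
projection $\mathcal T_D$ is the type class of $\xi_D$, so
\[
tH(\xi_D)-O(\log t)\le\log|\mathcal T_D|\le tH(\xi_D).
\]
By symmetry all fibres of
$\mathcal T_{D_j\cup\{e_j\}}\to\mathcal T_{D_j}$ have the same size. By
(\ref{eq:f}) this size is at most $2^{3\delta t}$ for large $t$.

Put $m=\lceil(1+\delta)t\rceil$ and inject each $\mathcal T_{\{e\}}$
into $\mathbb F_{2^m}$. Then $\mathcal T$ is a subset of
$\mathbb F_{2^m}^E$. Take
$\lceil m|E|\,2^{m|E|}/|\mathcal T|\rceil$ independent random translates
of $\mathcal T$. They miss a given point with probability at most
$\exp(-m|E|)$, so some choice covers all $2^{m|E|}$ points.

Let $\varphi(x)$ name a translate $\tau+\mathcal T$ containing $x$ and,
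for each $j$, the position of $(x-\tau)_{e_j}$ in the fibre over
$(x-\tau)_{D_j}$. Every receiver can decode. Since $f(E)\ge|E|-\ell$,
the length of $\varphi(x)$ is at most
\[
\ell t+(|E|+1+3K)\delta t+O(\log t).
\]
This is below $(\ell+\epsilon)m$ for small $\delta$ and large $t$. \done

\begin{lemma}\label{lem:code}
Statement a) implies statement b).
\end{lemma}
\pf Fix $\epsilon>0$ and take $\varphi$ with $2^m\ge(R+1+d)K$. A
\emph{symbol} is an element of $\mathbb F_{2^m}$, and a \emph{word} is a
list of $K$ symbols. A packet consists of an alarm bit, normally off,
and $K$ slots of $\lceil(1+\epsilon)m\rceil+1$ bits. A slot can hold a
symbol or $\bot$, and $\ell$ slots can hold a value of $\varphi$. An
erased packet is read as $K$ copies of $\bot$ with the alarm off. A
malformed slot is read as $\bot$. Unless stated otherwise, a computation
on missing or inconsistent arguments returns $\bot$.

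Let $M=(X_0,X_1)$ be one word $(M_1,\dots,M_K)$, with its bits divided
in the ratio $R_0:R_1$ up to rounding. Let $X_2$ consist of $R$ words.
Both terminals will decode $M$. The source appends $d$ parity words to
$(M,X_2)$ using a systematic Reed--Solomon code. It assigns $M$ to
$S\to u$, the words of $X_2$ to the other key edges, and the parity
words to the direct edges to $T_2$. Call the word assigned to $w\to v$
$N$. The source sends $M$ on every direct edge to $T_1$. It sends $d+1$
copies of each of $M$ and $N$ to $w$, so $w$ learns both whatever the
faults. The other nodes act as follows.
\begin{enumerate}
\item Node $u$ forwards the slots it receives to $w$, $T_1$ and $T_2$.
It sends the $j$th slot to $r_j$ and $r_j''$, using $0$ in place of
$\bot$.
\item The word of $S\to a_e$ travels along the path from $a_e$ to $T_2$.
Let $x_e$ be its first symbol. Node $r_j$ adds the symbol from $u$ to
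the first slot, and $r_j''$ subtracts it. Node $r_j'$ also passes the
first slot to $\Theta_j'$.
\item In a throttle of width $s$, node $g_1$ computes a \emph{payload}
of $s$ slots, which is relayed along the path and out of $g_K'$. Node
$g_i$ sends the first $s$ symbols of its own word to $c$. It puts the
other $K-s$ beside the payload on $g_i\to g_i'$, and $g_i'$ passes them
to $c'$. Node $c$ passes its $sK$ symbols to $c'$, which sends all $K$
words to $T_2$.
\item The payload of $\Theta_e$ is $x_e$, and that of $\Theta^*$ is
$\varphi(x)$. The first node of $\Theta_j'$ decodes $x_{e_j}$ and
subtracts it from the symbol sent by $r_j'$. The result is its payload,
which equals $M_j$ if there are no faults.
\item If $w$ receives $M$ from $u$, it sends $N$. Otherwise it sends $M$
with the alarm on.
\item Node $v$ forwards the packet from $w$ to $T_2$. If that packet was
erased or has the alarm on, $v$ forwards it to $T_1$ as well. Otherwise
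it sends $T_1$ the payloads of $\Theta_1',\dots,\Theta_K'$.
\end{enumerate}

\emph{Decoding at $T_1$ under erasures.} Node $v$ uses the payloads only
when $u$ has received $M$, and then each payload is correct or $\bot$.
So any complete word that reaches $T_1$ equals $M$. If a direct edge to
$T_1$ is intact, we are done. Otherwise $z-1$ faults have been spent and
at most one other edge is faulty. If that edge is $S\to u$, then $M$
arrives from $v$ with the alarm. If it is $u\to T_1$, then $M$ arrives
from $v$ as the payloads. In every other case $M$ arrives from $u$.

\emph{Decoding at $T_1$ under errors.} Suppose that the packet from $v$
shows the alarm. Then some fault lies off the $2z-1$ direct edges to
$T_1$, so the majority of those edges carry $M$. If it shows no alarm,
$T_1$ takes the majority of all its $2z+1$ incoming edges. Let $k$ be
the number of faults off the direct edges to $T_1$. It suffices to show
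that at most $k$ of the two words from $u$ and $v$ are wrong. This is
clear unless $k=1$. In that case a wrong word from $u$ requires a change
on $S\to u$ or on $u\to T_1$. The first would have raised the alarm, and
the second leaves the word from $v$ correct.

\emph{Decoding at $T_2$.} Consider the five edges $S\to u$, $u\to w$,
$w\to v$, $u\to T_2$ and $v\to T_2$. Faults on them can damage only the
words $M$ and $N$, because whatever $u$ sends as a mask is first added
and then subtracted. A fault on any other edge can damage only the
codeword symbols that the edge carries toward $T_2$ or masks. There are
at most $K$ of these, and damage to a payload is irrelevant to $T_2$.

If $T_2$ sees no alarm from $v$, then $M$ is damaged only if $S\to u$ or
$u\to T_2$ is faulty, and $N$ only if $w\to v$ or $v\to T_2$ is faulty.
If it sees the alarm, one of the five edges is faulty. Under erasures it
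then reads $M$ from the packet of $v$ and marks $N$ as erased. Under
errors it marks both words as erased. No wrong symbols occur under
erasures. In all cases, therefore, the number of erased symbols plus
twice the number of wrong symbols is at most $dK$, and the Reed--Solomon
code recovers $(M,X_2)$.

Finally $Km/n\to1/(1+\epsilon)$ as $m\to\infty$. Letting $\epsilon\to0$
gives b). \done

\begin{lemma}\label{lem:conv}
Statement c) implies statement d).
\end{lemma}
\pf Take a sequence of codes achieving $(R_0,R_1,R)$ and put
$M=(X_0,X_1)$. Let $B$, $N$, $A_e$ and $Z_j$ be the packets on $S\to u$,
$w\to v$, $S\to a_e$ and $r_j\to r_j'$. The \emph{output} of a throttle
is the packet on $g_K\to g_K'$. Let $Y_e$, $W$ and $O_j$ be the outputs
of $\Theta_e$, $\Theta^*$ and $\Theta_j'$. We write $A,Y,O$ for the full
tuples, and a subscript $-e$ omits the entry $e$.

\emph{Step 1: the key packets are nearly independent.} Divide the key
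packets into \emph{blocks}. Each of $B$, $N$ and the $A_e$ is a block,
and the $K$ key packets of a throttle form a block. Give each block an
\emph{image} with the same number of packets. The image of $B$ is $B$.
The image of $N$ is the packet on $v\to T_2$. The image of $A_e$ is the
last packet on the path from $a_e$ to $T_2$. The image of a throttle's
block consists of its packets on $c'\to T_2$.

Apply Lemma \ref{lem:drop} to $T_1$, keeping first only the edge from
$u$ and then only the edge from $v$. This gives
\begin{equation}\label{eq:t1}
H(M|B)=o(n),\qquad H(M|N,O)=o(n).
\end{equation}
Apply it also to $T_2$, dropping the direct edges. Together with
(\ref{eq:t1}), this shows that the $R+1$ image packets have joint
entropy $(R+1)n-o(n)$. They are functions of the $R+1$ key packets, so
the same holds for these. Consequently any $k$ image packets, and any
$k$ key packets, have entropy $kn-o(n)$. In particular:
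\begin{itemize}
\item[($*$)] Functions of two disjoint sets of key packets have mutual
information $o(n)$.
\end{itemize}

Call a union $P$ of blocks \emph{closed} if the tuple $J_P$ of its
images is a function of $P$. In that case
$H(P|J_P)=H(P)-H(J_P)=o(n)$. So if $J$ is the image of a block of $k$
packets outside $P$, then
\begin{equation}\label{eq:closed}
H(J|P)\ge H(J|J_P)-H(P|J_P)\gtrsim kn .
\end{equation}

\emph{Step 2: a throttle passes little information.} Consider a throttle
of width $s$ with key packets $\alpha_1,\dots,\alpha_K$. Let $Q_i$ be
the packet on $g_i\to g_i'$. Let $P$ be closed, exclude this block, and
determine the packets that feed the throttle. The image of the block is
a function of $Q_1,\dots,Q_K$ and the $s$ packets on $c\to c'$. By
(\ref{eq:closed}),
\[
\sum_{i=1}^K H(Q_i|P)\gtrsim(K-s)n .
\]
Hence $I(Q_i;P)\lesssim sn/K$ for some $i$. Now $Q_i$ is a function of
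$(P,\alpha_{\le i})$, and $Q_K$ is a function of $(Q_i,\alpha_{>i})$. So
by ($*$),
\[
I(Q_K;P)\le I(Q_i;P)+I(\alpha_{>i};P,\alpha_{\le i})\lesssim sn/K .
\]
For $\Theta_e$ take $P=(B,A_e)$. For $\Theta^*$ take $B$, $A$ and the
blocks of all the $\Theta_e$. For $\Theta_j'$ take every block except
its own and $N$. These choices are closed, and they give
\begin{align}
I(Y_e;A_e)&\lesssim n/K,\label{eq:y}\\
I(W;A,Y)&\lesssim \ell n/K,\label{eq:w}\\
I(O_j;B,O_{-j})&\lesssim n/K.\label{eq:o}
\end{align}

\emph{Step 3: every receiver learns about its mask.} By (\ref{eq:t1}) we
have $I(B;N,O)\gtrsim n$, and by ($*$) we have $I(B,O;N)=o(n)$. Thus
$I(B;O)\gtrsim n$. Fix $j$ and write $e=e_j$, $D=D_j$. Expand $I(B;O)$
by the chain rule, starting with $O_j$, and bound the other $K-1$ terms
by (\ref{eq:o}). This yields $I(B;O_j)\gtrsim n/K$. The packet $O_j$ is
a function of $(Z_j,Y_D,W)$ and the block of $\Theta_j'$, so by ($*$),
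\begin{equation}\label{eq:in}
I(B;Z_j,Y_D,W)\gtrsim n/K .
\end{equation}

The image of $A_e$ is a function of $(Z_j,B)$. Using (\ref{eq:closed})
with $P=B$ we get $H(Z_j|B)\gtrsim n$, so $I(B;Z_j)=o(n)$. Also $Z_j$ is
a function of $(B,A_e)$, and $I(B,A_e;Y_D)=o(n)$ by ($*$) because
$e\notin D$. Therefore $I(B;Z_j,Y_D)=o(n)$. Now (\ref{eq:in}) gives
\[
n/K\lesssim I(B;W|Z_j,Y_D)\le I(B,A_e;W|Y_D).
\]
The tuple $(A,Y,W)$ is a function of key packets other than $B$. One
more use of ($*$) gives
\begin{equation}\label{eq:learn}
I(A_e;W|Y_D)\gtrsim n/K .
\end{equation}

\emph{Step 4: removing the noise.} The packet $Y_e$ may have entropy
close to $n$, most of it unrelated to $A_e$. We use the strong
functional representation lemma of Li and El Gamal \cite{sfrl}. For any
finitely valued pair $(A_e,Y_e)$, it provides a finitely valued $U_e$,
independent of $A_e$, such that $Y_e$ is a function of $(A_e,U_e)$ and
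\[
H(Y_e|U_e)\le I(A_e;Y_e)+\log\bigl(I(A_e;Y_e)+1\bigr)+4 .
\]
By (\ref{eq:y}),
\begin{equation}\label{eq:up}
H(Y_e|U_e)\lesssim n/K .
\end{equation}
Draw each $U_e$ from its conditional law given $(A_e,Y_e)$, using fresh
independent randomness, and put $V_e=(A_e,Y_e,U_e)$. Then
\begin{align}
I(V_e;V_{-e})&=I(A_e,Y_e;A_{-e},Y_{-e})=o(n),\label{eq:v1}\\
I(V;W|Y)&=I(A;W|Y)=o(n),\label{eq:v2}\\
I(V;W)&=I(A,Y;W)\lesssim\ell n/K.\label{eq:v3}
\end{align}
Here (\ref{eq:v1}) follows from ($*$). So does (\ref{eq:v2}), since $W$
is a function of $Y$ and the block of $\Theta^*$. The last line is
(\ref{eq:w}).

Again fix a receiver $(e,D)$. By the chain rule,
\begin{align*}
I(A_e;W|Y_D)\le{}& I(A_e;U,Y_D)+I(Y_e;W|U,Y_D)\\
&+I(A_e;Y_{-e}|U,Y_D,Y_e)\\
&+I(A_e;W|U,Y).
\end{align*}
The first term on the right is $o(n)$ by (\ref{eq:v1}) and
$I(A_e;U_e)=0$. The third is $o(n)$ by (\ref{eq:v1}), and the fourth by
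(\ref{eq:v2}). So (\ref{eq:learn}) gives
$I(Y_e;W|U,Y_D)\gtrsim n/K$. Comparing with (\ref{eq:up}), we find
\begin{equation}\label{eq:dep}
H(Y_e|W,U,Y_D)=o(n),\quad H(Y_e|U_e)\gtrsim n/K .
\end{equation}
Every element is wanted, so the second estimate holds for all $e$. With
(\ref{eq:v1}) it gives $H(Y|U)\gtrsim|E|n/K$. With (\ref{eq:v3}) we then
get
\begin{equation}\label{eq:tot}
H(Y|W,U)\gtrsim(|E|-\ell)n/K .
\end{equation}

Define $f_n(D)=(K/n)H(Y_D|W,U)$ for $D\subseteq E$. This is a
nonnegative combination of entropy functions, one for each value of
$(W,U)$, so it is almost entropic. The $f_n$ are bounded. By
(\ref{eq:up}), (\ref{eq:dep}) and (\ref{eq:tot}), any limit point
satisfies (\ref{eq:f}). \done

\noindent\textbf{Proof of Theorem \ref{thm:red}.} The size of $G$ and
the inequalities (\ref{eq:cuts}) were checked above. Clearly b) implies
c), and Lemmas \ref{lem:cover}--\ref{lem:conv} close the cycle of
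implications. \done

\noindent\textbf{Proof of Theorem \ref{thm:main}.} Yashfe \cite{yashfe}
proved that no algorithm decides whether the rank function $\rho$ of a
given finite matroid is almost entropic. Adding a parallel copy of every
element does not change the answer, since random variables can be
duplicated or discarded. We may therefore assume that the ground set $E$
is nonempty and that every element lies in a circuit.

Put $\ell=|E|-\rho(E)$. For every circuit $\Gamma$ and every
$e\in\Gamma$, introduce a receiver that wants $e$ and knows
$\Gamma\setminus\{e\}$. The function $\rho$ satisfies (\ref{eq:f}).
Conversely, let $f$ be almost entropic and satisfy (\ref{eq:f}). Let
$D'$ be a maximal independent subset of a set $D$. Each
$e\in D\setminus D'$ lies in a circuit inside $D'\cup\{e\}$, so
submodularity gives $f(D)=f(D')\le|D'|$. Extend $D'$ to a basis $D''$.
Then
\[
|D''|\le f(E)=f(D'')\le f(D')+|D''\setminus D'| .
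\]
Hence $f(D)=|D'|=\rho(D)$.

Thus d) holds exactly when $\rho$ is almost entropic. The theorem follows
from Theorem \ref{thm:red} with $(R_0,R_1)=(1,0)$ or $(0,1)$. \done

The definitions extend directly to more terminals. A \emph{demand
pattern} is a finite set of messages at $S$, together with a nonempty
set of wanted messages for each of finitely many terminals.

\begin{corollary}
{\it Fix $z\ge1$, either fault model, and a demand pattern.
Achievability of a given rational rate vector in a given network is
decidable if and only if all terminals want the same set of messages.}
\end{corollary}
\pf If the sets agree, the condition is that their total rate be at most
$(C-d)^+$ \cite{km,yc}. Allowing vanishing error changes nothing here,
because the good messages form a zero error code.

Otherwise choose terminals $T_1,T_2$ and a message that $T_2$ wants and
$T_1$ does not. Give it rate $R$. Give rate 1 to some message wanted by
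$T_1$, and rate 0 to all the rest. Take the network of Theorem
\ref{thm:red} and join $S$ to each further terminal by $(d+1)(R+1)$
edges. These terminals can receive everything by repetition. What
remains is the achievability of $(1,0,R)$ or of $(0,1,R)$. \done

Although the minimum cuts no longer determine the capacity region, the
part of it that they guarantee has a simple form. Put
\begin{gather*}
p_1=(C_{12}-C_2-d)^+,\qquad p_2=(C_{12}-C_1-d)^+,\\
q_i=(C_i-d)^+-p_i ,
\end{gather*}
and number the terminals so that $q_1\le q_2$. The converse below uses a
three-layer network of the kind studied in \cite{vhd}, and we claim no
novelty for its method.

\begin{theorem}\label{thm:cuts}
{\it In either fault model and for every $z\ge0$, every nonnegative
triple with
\begin{gather}
R_0+R_1\le p_1+q_1,\qquad R_0+R_2\le p_2+q_2,\label{eq:g1}\\
q_2(R_0+R_1-p_1)+q_1(R_2-p_2)\le q_1q_2\label{eq:g2}
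\end{gather}
is achievable with zero error. There is a network with the same three
minimum cuts in which no other triple is achievable.}
\end{theorem}
\pf Put $h_1=C_{12}-C_2$, $h_2=C_{12}-C_1$ and $h_0=C_1+C_2-C_{12}$. By
\cite[Theorem 1]{rw} and its proof, $G$ contains $h_1$ paths to $T_1$
and $h_2$ paths to $T_2$, all edge-disjoint, whose removal leaves
minimum cut at least $h_0$ to each terminal. On the remaining graph use
a linear multicast code of rate $h_0$ over a large field of
characteristic two \cite{lyc}.

Let a packet hold $L$ field elements, and write the multicast data as an
$h_0\times L$ matrix. A fault in the remaining graph adds to each column
decoded at $T_i$ a multiple of one vector, which depends only on $i$ and
the edge. Erased packets are replaced by zero. Under erasures, each node
also reports the erased edges it knows of in a header of bounded length.
A terminal thus learns every erasure that affects it.

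Set $\gamma_i=(R_i-p_i)^+/q_i$ for $i=1,2$, with $0/0=0$, and
$\gamma_0=1-\gamma_1-\gamma_2$. We claim that $\gamma_0\ge0$ and that
for $i=1,2$,
\begin{equation}\label{eq:gam}
R_i\le p_i+q_i\gamma_i,\quad
R_0+R_i\le p_i+q_i(\gamma_0+\gamma_i).
\end{equation}
The first inequality is immediate. For $i=1$ the second follows from
(\ref{eq:g1}) if $\gamma_2=0$, and from (\ref{eq:g2}) otherwise. If
$\gamma_1=0$, the rest of the claim follows from (\ref{eq:g1}). If
$\gamma_1>0$, the case $i=1$ reads $R_0\le q_1\gamma_0$ with $q_1>0$.
This gives $\gamma_0\ge0$ and $R_0\le q_2\gamma_0$, as required.

Divide the columns into bands of widths $\gamma_0L$, $\gamma_1L$ and
$\gamma_2L$. Rounding costs $O(1)$ elements. Fill band 0 with
independent random linear forms in $X_0$. For $i=1,2$, fill band $i$ and
the paths to $T_i$ with independent random linear forms in $(X_0,X_i)$.
Terminal $T_i$ uses only its paths and bands $0$ and $i$.

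Let $F$ be a set of at most $d$ edges that meets $k$ of the paths to
$T_i$. The other $h_i-k$ paths are unaffected by changes on $F$, and so
are $(h_0-d+k)^+$ independent combinations of the rows. For
$0\le\gamma\le1$, the quantity
\[
h_i-k+\gamma(h_0-d+k)^+
\]
is smallest at $k=\min(h_i,d)$, where it equals $p_i+\gamma q_i$. By
(\ref{eq:gam}) there are at least $(R_0+R_i)L$ unaffected forms, and at
least $R_iL$ of them are forms in both messages. Over a large field they
therefore determine $(X_0,X_i)$ with high probability, simultaneously
for all $F$ and $i$. This corrects $d$ erasures. It corrects $z=d/2$
errors by taking $F$ to be the union of two possible fault sets.

For the converse, take $h_i$ edges $S\to T_i$ for $i=1,2$, and $h_0$
relays. Each relay has one edge from $S$ and one edge to each terminal.
This network has the given minimum cuts. Lemma \ref{lem:drop} gives
(\ref{eq:g1}), which implies (\ref{eq:g2}) if $q_1=0$. Suppose that
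$q_1\ge1$. Let $\eta_k$ be the average, over all sets of $k$ relays, of
the entropy of their incoming packets given $(X_0,X_1)$. By Lemma
\ref{lem:drop}, $T_i$ can decode from $p_i$ direct edges and any $q_i$
relays. Hence
\[
\eta_{q_1}\lesssim n(p_1+q_1-R_0-R_1),\quad
\eta_{q_2}\gtrsim n(R_2-p_2).
\]
Han's inequality \cite{han} states that $\eta_k/k$ is nonincreasing in
$k$, and (\ref{eq:g2}) follows. \done

A small example shows that a network can exceed this guarantee, and that
it may need a nonlinear code to do so. Allow one erasure, and take the
frame alone with an extra edge $u\to v$. Here $C_1=2$ and
$C_2=C_{12}=3$, so for $R_1=0$ the inequality (\ref{eq:g2}) reads
$2R_0+R_2\le2$. The code of Lemma \ref{lem:code}, with $M$ passed
directly from $u$ to $v$, achieves $(1,0,1)$.

Now take a zero error code for $(X_0,X_2)$ in which the source and relays
apply fixed linear maps and read an erased packet as zero. Let $B$ and
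$N$ be the packets on $S\to u$ and $w\to v$ when there are no faults.
Erasing $S\to T_2$ shows that $(B,N)$ determines $(X_0,X_2)$. Erasing
$v\to T_1$ shows that $X_0=\Lambda_1B$ for a linear map $\Lambda_1$.
Erasing $S\to u$ shows that $X_0=\Lambda_2(N-\Lambda_3B)$ for linear
maps $\Lambda_2,\Lambda_3$, with $\Lambda_2$ surjective. Equating the
two expressions gives as many independent linear relations on $(B,N)$ as
$X_0$ has coordinates. Such codes therefore obey $2R_0+R_2\le2$.

\section{Conclusion}
On reliable links the two terminal capacity region is found by three
maximum flow computations. One erased or corrupted link makes membership
in it undecidable, although all links are alike. In particular, no
finite rational linear program that can be computed from the network
describes the region. Theorem \ref{thm:cuts} gives the best guarantee
that depends only on the three minimum cuts. Our result concerns exact
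membership and unrestricted codes. We do not know whether the region can
be approximated to any prescribed accuracy, or whether the region
attained by linear codes has a computable description.

\end{document}
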